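# Sampled Tokens Reveal the Output Layer of a Softmax Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logits of a language model lie in the column space of its output layer, so an interface that exposes them also exposes the layer. Carlini et al. (2024) obtained the logits through a logit-bias option and asked whether this option is needed. We determine the cost of extraction from sampled tokens alone, in the log-linear model with a Gaussian output layer and unobserved hidden states. For $V$ tokens, hidden dimension $d$ and logit scale $B$, two samples from each of $\tilde O(BVd^2)$ prompts suffice. When $B\asymp\sqrt{\log V}$, we find the exact exponent of the query complexity, which moves from $Vd$ to $Vd^2$ as predictions become sharper. Above this threshold a spectral method recovers the layer, and below it no adaptive attack achieves constant correlation. For interfaces that return the top $K\ge2$ tokens, the complexity is $\tilde\Theta(Vd/K+Vd^2/K^2)$. With one token per prompt, it is at least exponential in $d$.

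## 1 Introduction

Many language models are available only through an interface, and it is not obvious which of their parameters that interface keeps private. The output layer is especially exposed. Next-token distributions determine it up to a linear map (Roeder et al., 2021), and Carlini et al. (2024) and Finlayson et al. (2024) showed how to extract it from deployed models. Their attacks reconstruct complete logit vectors by adding chosen biases to the logits. Carlini et al. list the removal of this requirement as an open problem.

The direct substitute is to sample repeatedly and take logarithms of token frequencies. This requires seeing unlikely tokens, so its cost grows exponentially with the scale of the logits. General guarantees for low-rank choice models also depend exponentially on that scale (Negahban et al., 2018). Ignoring the unlikely tokens raises a different difficulty: a prompt has $d$ unknown hidden coordinates, so $d$ of its logits impose no algebraic constraint on a generic layer.

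Here we ask how many sampled tokens an optimal attack needs. We answer this for a random output layer, as in the log-linear model of Arora et al. (2016). The answer depends on how many *distinct* tokens each prompt produces. Up to logarithmic factors, $s$ distinct tokens carry at most $\min(s,s^2/d)$ nats about the layer, and counting co-occurrences attains this rate.

Our contributions are:

- We show that two samples per prompt suffice, at a cost linear in the logit scale. The same attack works for fixed incoherent layers (§3.1).
- We bound the information available to any adaptive attack (§3.2).
- We derive the exact query exponent and attain it in polynomial time (§3.3).
- We give bounds for top-$K$ interfaces that match up to logarithms, and separate one token per prompt from two (§4).

## 2 Preliminaries

This section fixes the model, the attacker's access, and the criterion for success.

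**Model.** The output layer is a matrix $W\in\mathbb R^{V\times d}$. Each prompt $x=1,2,\dots$ has a hidden state $h_x\in\mathbb R^d$. With $z=Wh_x$, token $i$ has probability
$$p_i(z)=\frac{e^{Bz_i}}{\sum_j e^{Bz_j}} .$$
The scale $B\ge1$ absorbs the temperature and the norm of the hidden state.

**Assumption 2.1 (Random layer, diverse prompts).** The entries of $W$ are independent standard Gaussians. The $h_x$ are i.i.d. unit vectors, independent of $W$. For a constant $\kappa$, all unit vectors $v$ and all $t>0$,
$$\Sigma:=\mathbb E\,hh^\top\succeq \frac{I}{\kappa d},\qquad \Pr(|\langle h,v\rangle|>t)\le 2e^{-dt^2/\kappa}.$$

The uniform distributions on the sphere and on the normalized hypercube qualify. Averaged over $W$, the vector $z$ is $N(0,I_V)$. We use Asm. 2.1 everywhere except in Thm. 3.2. Some assumption is necessary, because models with linearly dissimilar representations can have arbitrarily close output distributions (Nielsen et al., 2025).

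**Asymptotics.** We let $V\to\infty$ with $d=V^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$, and write $\ell=\log V$. The constants $c,C>0$ depend only on fixed parameters and may change between lines. A quantity is *negligible* if it is $V^{-\omega(1)}$.

**Access.** A query names a prompt and receives a fresh sample from its distribution. Queries may be adaptive and may repeat prompts. Our attacks know $V$, $B$ and a number $D\in[d,2d]$, but neither the hidden states nor their distribution. Our lower bounds allow knowledge of $d$ and of that distribution, and unlimited computation.

**Definition 2.2.** Let $U$ be the column space of $W$. For a subspace $\hat U$ of dimension $\hat d$, set
$$\operatorname{sim}(\hat U,U)=\frac{\operatorname{Tr}(P_{\hat U}P_U)}{\max(d,\hat d)},$$
where $P$ denotes orthogonal projection. An attack *recovers the layer* if $\operatorname{sim}\to1$ in probability. It *fails* if $\operatorname{sim}\to0$ in probability.

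This is the mean squared canonical correlation between the two subspaces. Recovery implies $\hat d=(1+o(1))d$. Since the singular values of $W$ are $(1+o(1))\sqrt V$, it also gives $W$ up to a rotation, with vanishing relative Frobenius error.

## 3 Token Co-occurrence and the Cost of Extraction

All our attacks collect a set $S_x$ of tokens for each prompt, using one of three rules:

- **(R1)** the tokens seen in two samples;
- **(R2)** the tokens seen in $\mathrm{Poisson}(m)$ samples, where $1\le m\le V$;
- **(R3)** the $K$ most likely tokens, where $2\le K\le V/2$, if the interface provides them.

For $z\sim N(0,I_V)$, define
$$R_2=\mathbb E\big[|S|(|S|-1)\big],\qquad R_1=\mathbb E\big[|S|\,\mathbf 1_{|S|\ge2}\big].$$

**The spectral attack.** Given $N$ prompts, let $\hat M_{ij}$ be the fraction whose set contains both $i$ and $j$, and let $\hat M_{ii}=0$. Return the span of the eigenvectors of $\hat M$ with eigenvalue above $\theta=R_2/(VD\ell)$. A constant-factor estimate of $R_2$ suffices, and simulation provides one without queries.

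### 3.1 Two Samples per Prompt Suffice

**Theorem 3.1.** *For $1\le B\le V$, the spectral attack with rule (R1) recovers the layer from $O(BVd^2\ell^8)$ queries.*

The proof is in App. D. The attack estimates no logit and no hidden state. It uses the fact that tokens with positively correlated rows occur together slightly more often. The factor $B$ pays for prompts whose two samples coincide.

For Gaussian hidden states, the layer need not be random.

**Theorem 3.2.** *Let $h_x\sim N(0,I_d)$ be independent. Let $W$ be any matrix with unit rows $w_i$ such that the eigenvalues of $W^\top W$ lie in $[V/(\kappa d),\kappa V/d]$. Put $\delta=\max_{i\ne j}|\langle w_i,w_j\rangle|$. If $B^2\delta\le d^{-1/4}\ell^{-3}$, then the conclusion of Thm. 3.1 holds.*

### 3.2 Distinct Tokens Bound the Available Information

An attacker could spend more samples on promising prompts, guided by what it has already learned about $W$. The next result limits all such strategies (proof in App. E).

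**Theorem 3.3.** *Let $1\le B\le V$. Consider any attack with at most $V^3$ queries and transcript $T$. If $s_x$ is the number of distinct tokens it receives for prompt $x$, then for large $V$,*
$$I(W;T)\le 1+\frac{\ell^{18}}{d}\,\mathbb E\sum_x s_x\min(s_x,d).$$

Constant similarity requires $\Omega(Vd)$ nats (Lemma E.1). The value of a prompt therefore grows at most quadratically in $s_x$ up to $s_x=d$, and linearly afterwards.

### 3.3 The Bounds Meet at a Sharp Threshold

We now set $B=\beta\sqrt{2\log V}$ for a fixed $\beta>0$. At this scale, the leading probabilities decay approximately by a Zipf law with exponent $\beta$. Seeing $V^\sigma$ distinct tokens takes about $V^{\sigma+\chi(\sigma)}$ samples (Lemma F.1), where
$$\chi(\sigma)=\big(\beta-\sqrt{1-\sigma}\big)_+^2-(\beta-1)_+^2 .$$
Balancing these repetitions against the quadratic gain gives our main result.

**Theorem 3.4.** *Let $a_*=\min\{1,\max\{\beta/2,\sqrt{1-\gamma}\}\}$ and*
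$$\alpha=2\gamma+a_*^2+(\beta-a_*)_+^2-(\beta-1)_+^2 .$$
*For every fixed $\eta>0$, the spectral attack with rule (R2) and a suitable $m$ recovers the layer in polynomial time from $V^{\alpha+\eta}$ queries. Every attack with at most $V^{\alpha-\eta}$ queries fails.*

The proof is in App. F. Writing $a_0=\sqrt{1-\gamma}$ and omitting factors $V^{o(1)}$, there are four regimes.

| Sharpness | Optimal distinct tokens per prompt | Queries |
|---|---|---|
| $\beta\le a_0$ | $d$ | $Vd$ |
| $a_0\le\beta\le2a_0$ | $d$ | $Vd\cdot V^{(\beta-a_0)^2-(\beta-1)_+^2}$ |
| $2a_0\le\beta\le2$ | $V^{1-\beta^2/4}$ | $d^2\cdot V^{\beta^2/2-(\beta-1)_+^2}$ |
| $\beta\ge2$ | $2$ | $Vd^2$ |

For comparison, the log-frequency method must see most tokens for at least $d$ prompts. By Lemma F.1, this costs $dV^{1+\beta^2}$ queries for $\beta\le1$ and $dV^{2\beta}$ for $\beta\ge1$, which is polynomially suboptimal for every $\beta$. At $\gamma=3/4$, its exponents for $\beta=1$ and $\beta=2$ are $2.75$ and $4.75$. The optimal exponents are $2$ and $2.5$.

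## 4 Applications: Top-$K$ Interfaces and Defenses

**Truncated outputs.** Some interfaces report a few leading tokens with their log-probabilities. Linear-algebraic attacks need at least $d$ logits per prompt, which suggests that $K\ll d$ protects the layer. In our model, the protection is only polynomial.

**Theorem 4.1.** *Let $2\le K\le V/2$ and $Q_K=\frac{Vd}{K}\big(1+\frac dK\big)$. The unordered top-$K$ sets of $O(Q_K\ell^8)$ prompts suffice to recover the layer. Conversely, suppose each query returns a fixed function of $z$ with at most $V^{O(K)}$ possible values. Then every attack with $o(Q_K/\ell^2)$ queries fails.*

The converse covers ordered top-$K$ lists with log-probabilities given to $O(\log V)$ bits. Withholding the order and the values thus changes the cost by at most logarithmic factors.

**One token per prompt.** A provider can decode greedily, or sample once per prompt and reuse the answer.

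**Proposition 4.2.** *Under either policy, every attack with $e^{o(d)}$ queries fails.*

Both results are proved in App. G.

## 5 Discussion and Conclusion

**Limitations.** **(i)** We settle the question for the model of Asm. 2.1. In trained networks, hidden states depend on the layer and token frequencies are uneven. We report no experiments on such networks. **(ii)** Recovery is approximate, and we do not determine the optimal dependence on the error. **(iii)** Hidden states are independent across prompts. Near-duplicate prompts could undermine the defense in Prop. 4.2. **(iv)** The temperature is fixed, and logarithmic factors are not optimized.

**Conclusion.** A random output layer can be extracted without logit bias and without observing the unlikely tokens of any prompt. Counting co-occurrences attains the optimal query exponent for both sampling and top-$K$ access. Extending the threshold to uneven token frequencies remains open.

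## Impact Statement

We analyze an extraction attack in an idealized model. The results may help providers assess how much protection output restrictions offer.

## References

- Araya, De Castro (2019). Latent distance estimation for random geometric graphs. NeurIPS.
- Arora, Li, Liang, Ma, Risteski (2016). A latent variable model approach to PMI-based word embeddings. TACL.
- Boyle, Hajiaghayi, Rezaei, Shin, Stern (2026). Can watermarking techniques help prevent LLM model stealing? arXiv:2607.10794.
- Carlini et al. (2024). Stealing part of a production language model. ICML.
- Chen, Gong (2026). Logit leakage through floating-point bias addition. arXiv:2610.16790.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B.
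- Finlayson, Ren, Swayamdipta (2024). Logits of API-protected LLMs leak proprietary information. COLM.
- Finlayson, Grivas, Ren, Swayamdipta (2026). Token rankings are unforgeable language model signatures. arXiv:2606.04459.
- Golowich, Liu, Shetty (2025). Provably learning from modern language models via low logit rank. arXiv:2512.09892.
- Khilar (2026). The geometry of last-layer model stealing. arXiv:2606.06854.
- Klartag, Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. STOC.
- Mao, Zhang (2024). Impossibility of latent inner product recovery via rate distortion.
- Negahban, Oh, Thekumparampil, Xu (2018). Learning from comparisons and choices. JMLR.
- Nielsen, Marconato, Dittadi, Gresele (2025). When does closeness in distribution imply representational similarity? NeurIPS.
- O'Donnell (2014). *Analysis of Boolean Functions*.
- Roeder, Metz, Kingma (2021). On linear identifiability of learned representations. ICML.
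- Talagrand (2011). *Mean Field Models for Spin Glasses*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.

## A Additional Related Work

**Extraction.** Recent analyses assume access to logits (Khilar, 2026; Boyle et al., 2026) or to logit bias (Chen and Gong, 2026). Golowich et al. (2025) learn entire low-rank sequence models from logit queries. Finlayson et al. (2026) study what token rankings reveal about a model, which is the closest setting to §4. We know of no earlier matching query bounds for sampling access, or for top-$K$ access without logit bias.

**Co-occurrence.** The link between co-occurrence and inner products in this model is due to Arora et al. (2016). Their analysis uses concentration of the softmax normalizer, which fails for sharp predictions. We use permutation symmetry in its place. For random geometric graphs, Araya and De Castro (2019) study spectral recovery, and Mao and Zhang (2024) prove information-theoretic limits.

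**Techniques.** Lemma C.1 builds on the level-$k$ inequalities (O'Donnell, 2014). Klartag and Regev (2011) use hypercontractivity in a related way for communication lower bounds. The normalizer exponent in App. F is that of the random energy model (Derrida, 1981). The interpolation in App. D.4 is standard for spin glasses (Talagrand, 2011).

## B Definitions and Background Material

**Hermite expansion.** A square-integrable function of a standard Gaussian vector decomposes orthogonally by degree as $\Phi=\sum_j\Phi_j$. If standard Gaussian vectors $z,z'$ have cross-covariance $\rho I$, then $\mathbb E\,\Phi_j(z)\Phi_j(z')=\rho^j\,\mathbb E\Phi_j^2$. Gaussian hypercontractivity (O'Donnell, 2014, Ch. 11) gives
$$\sum_j t^j\,\mathbb E\Phi_j^2\le\|\Phi\|_{1+t}^2\quad(0\le t\le1),\qquad \|\Phi_j\|_k\le k^{j/2}\|\Phi_j\|_2\quad(k\ge2). \tag{1}$$

**Matrix Bernstein** (Tropp, 2012). Consider $N$ i.i.d. symmetric $V\times V$ matrices with $\|Y\|\le s$ and $\|\mathbb EY^2\|\le v$. With probability at least $1-1/V$, their average is within $C(\sqrt{v\ell/N}+s\ell/N)$ of $\mathbb EY$ in operator norm.

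**Gaussian matrices** (Davidson and Szarek, 2001). Since $d=o(V)$, all singular values of $W$ are $(1+o(1))\sqrt V$ with probability $1-o(1)$.

**Fano's inequality.** If every fixed output succeeds with prior probability at most $p$, then an output computed from $T$ succeeds with probability at most $(I(W;T)+\log2)/\log(1/p)$.

## C Averaging over the Hidden State

Both the upper and the lower bounds rest on the following lemma.

**Lemma C.1.** *Let $J\ge1$, and let $\Phi:\mathbb R^V\to[0,e^J]$ have Gaussian mean one. Put $L(W)=\mathbb E_h\Phi(Wh)$, and let $L_{\ge k}$ be its part of Hermite degree at least $k$ in $W$. Then:*

*(a) $\log\mathbb EL^2\le C\min(J,J^2/d)$.*

*(b) If $J\le\sqrt d$ and $k\ge1$, then $\mathbb EL_{\ge k}^2\le(CJ\sqrt{k/d})^k$.*

*(c) If $J\le\sqrt d/\ell^4$, then $|L-1|\le CJ\ell^3/\sqrt d$, except with probability $Ce^{-\ell^2}$.*

*Proof.* Let $\omega_j=\mathbb E\Phi_j^2$, and let $\rho=\langle h,h'\rangle$ for independent hidden states. For a unit vector $h$, the function $\Phi_j(Wh)$ has pure Hermite degree $j$ in $W$. Hence
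$$L_j=\mathbb E_h\Phi_j(Wh),\qquad \mathbb EL_j^2=\omega_j\,\mathbb E\rho^j .$$
Since $\mathbb E\Phi^{1+t}\le e^{tJ}$, Eq. (1) yields
$$\sum_jt^j\omega_j\le e^{2tJ}\qquad(0\le t\le1). \tag{2}$$

For (b), apply (2) with $t=\max(|\rho|,1/J)$ to get
$$\sum_{j\ge k}|\rho|^j\omega_j\le e^2(J|\rho|)^ke^{2J|\rho|}.$$
Asm. 2.1 gives $\mathbb E\rho^{2k}\le(Ck/d)^k$ and $\mathbb Ee^{t|\rho|}\le Ce^{Ct^2/d}$. Cauchy–Schwarz now proves (b).

In degree one we have a better bound. Indeed, $\mathbb E\rho=\|\mathbb Eh\|^2\le\|\Sigma\|\le C/d$, and $\omega_1\le e^2J$ by (2). Thus
$$\mathbb EL_1^2\le CJ/d. \tag{3}$$

For (a), first note that $\mathbb EL^2\le e^J\,\mathbb EL=e^J$. If $J\le\sqrt d$, then (3) and (b) give $\mathbb EL^2\le1+CJ^2/d$. Otherwise, (2) gives $\mathbb EL^2\le\mathbb Ee^{2J|\rho|}\le e^{CJ^2/d}$.

For (c), let $k=\lceil\ell^2\rceil$ and $u=Ck^{3/2}J/\sqrt d=O(1/\ell)$, with $C$ large. By (1), (3) and (b), we have $\|L_1\|_k\le u$ and $\|L_j\|_k\le u^{j/2}$ for $2\le j<k$. The sum of these terms has $k$-norm at most $3u$. Its absolute value therefore exceeds $3eu$ with probability at most $e^{-k}$. Finally, (b) and Chebyshev's inequality give $\Pr(|L_{\ge k}|>u)\le u^{k-2}$. ∎

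## D Theoretical Material for Section 3.1

Under each rule, $\Pr(i,j\in S\mid z)=q_i(z)q_j(z)$ for $i\ne j$. For (R1), $q_i=\sqrt2p_i$. For (R2), $q_i=1-e^{-mp_i}$. For (R3), $q_i$ is the top-$K$ indicator. In each case $q$ is permutation-equivariant, and $z_i>z_j$ implies $q_i\ge q_j$.

Throughout this appendix we assume $R_2\ge V^{-2}$. For $z\sim N(0,I_V)$, set
$$f=\mathbb E\,q_1q_2=\frac{R_2}{V(V-1)},\qquad \lambda=\mathbb E\big[q_1q_2(z_1-z_3)(z_2-z_4)\big].$$

### D.1 The Coefficient of the Inner Product

**Lemma D.1.** *We have $cf\le\lambda\le C\ell f$. Moreover, for every symmetric matrix $G$ there is a vector $u$ such that*
$$\sum_{a<b}G_{ab}\,\mathbb E[q_iq_jz_az_b]=\lambda G_{ij}+u_i+u_j\qquad(i\ne j). \tag{4}$$

*Proof.* By equivariance, the expectation in (4) equals a number $c_n$ that depends only on $n=|\{a,b\}\cap\{i,j\}|$. Put $t_i=\sum_{a\ne i}G_{ia}$ and $t=\sum_{a<b}G_{ab}$. The left side of (4) is
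$$c_2G_{ij}+c_1(t_i+t_j-2G_{ij})+c_0(t-t_i-t_j+G_{ij}).$$
Since $c_2-2c_1+c_0=\lambda$, this proves (4).

For the upper bound on $\lambda$, split the expectation at $\max_{a\le4}z_a^2=20\ell$ and use $f\ge V^{-4}$.

For the lower bound, swapping coordinates $1\leftrightarrow3$ and $2\leftrightarrow4$ gives
$$4\lambda=\mathbb E\big[(q_1-q_3)(z_1-z_3)(q_2-q_4)(z_2-z_4)\big], \tag{5}$$
and the integrand is nonnegative. Let $I_+$ index the $\lceil V/2\rceil$ largest coordinates of $z$, and $I_-$ the $\lfloor V/4\rfloor$ smallest. The Gaussian median and lower quartile differ by more than $0.6$. So, except with probability $e^{-cV}$, we have $z_i-z_k\ge1/2$ for all $i\in I_+$ and $k\in I_-$.

On this event, also $q_i-q_k\ge cq_i$:

- For (R1), this follows from $p_i\ge\sqrt e\,p_k$.
- For (R2), we additionally have $mp_k\le2$, and $(1-e^{-v})/(1-e^{-\sqrt e\,v})\le1-c$ for $v\in(0,2]$.
- For (R3), $q_k=0$.

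Average the integrand of (5) over all ordered quadruples of distinct indices. Keep only those whose first two indices lie in $I_+$ and whose last two lie in $I_-$. On the event above, the average is at least $cV^{-2}\sum_{i\ne j\in I_+}q_iq_j$. Among sets of its size, $I_+$ maximizes this sum. Comparing with a random set shows that the sum is at least $\frac15\sum_{i\ne j}q_iq_j$. Hence $\lambda\ge c(f-e^{-cV})\ge cf$. ∎

### D.2 The Expected Co-occurrence Matrix

Let $M=\mathbb E[\hat M\mid W]$ and $\pi_i=\Pr(i\in S,\ |S|\ge2\mid W)$. We call $W$ *regular* if $\max_i\pi_i\le2R_1/V$ and
$$M=\lambda G+u\mathbf 1^\top+\mathbf 1u^\top+\Xi,\qquad\|\Xi\|_F^2\le\frac{\lambda^2V^2}{d\,\ell^{10}}. \tag{6}$$
Here $u$ is any vector, and $G$ is a symmetric matrix with range $U$ whose nonzero eigenvalues lie in $[cV/d,CV/d]$.

**Lemma D.2.** *Under Asm. 2.1, $W$ is regular with probability $1-o(1)$.*

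*Proof.* The means of $M_{ij}$ and $\pi_i$ are $f$ and $R_1/V$, and both are at least $V^{-4}$. After normalization, Lemma C.1 therefore applies to each with $J=4\ell$. Part (c) and a union bound give the condition on $\pi$.

Take $G=W\Sigma W^\top$, which has the required range and spectrum with probability $1-o(1)$. For $i\ne j$, the part of $M_{ij}$ of degree at most two is
$$A_{ij}=f+\sum_a\mathbb E[q_iq_jz_a]\,(W\,\mathbb Eh)_a+\frac12\sum_a\mathbb E[q_iq_j(z_a^2-1)]\,(G_{aa}-1)+\sum_{a<b}\mathbb E[q_iq_jz_az_b]\,G_{ab}.$$
The coefficients in the first two sums depend only on whether $a\in\{i,j\}$. Together with (4), this gives $A_{ij}=\lambda G_{ij}+u_i+u_j$ for some $u$. Define $\Xi$ by the identity in (6).

Off the diagonal, Lemma C.1(b) gives $\mathbb E\Xi_{ij}^2\le Cf^2\ell^3d^{-3/2}$. On the diagonal, $\Xi_{ii}=-\lambda G_{ii}-2u_i$. For distinct $i,j,k$,
$$2u_i=A_{ij}+A_{ik}-A_{jk}-\lambda(G_{ij}+G_{ik}-G_{jk}). \tag{7}$$
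Lemma C.1(a) gives $\mathbb EA_{ij}^2\le\mathbb EM_{ij}^2\le Cf^2$, and Jensen's inequality gives $\mathbb EG_{ab}^2\le3$. Thus $\mathbb E\Xi_{ii}^2\le C\lambda^2$. Summing,
$$\mathbb E\|\Xi\|_F^2\le C\,\frac{\lambda^2V^2}{d}\left(\frac{\ell^3}{\sqrt d}+\frac dV\right).$$
The factor in parentheses is polynomially small, so Markov's inequality finishes the proof. ∎

### D.3 Recovery from Finitely Many Prompts

**Proposition D.3.** *Let $W$ be regular, and let $2\le s\le V$ be such that $\Pr(|S|>s\mid W)$ is negligible. The spectral attack recovers the layer if*
$$N\asymp\ell^8\,\frac{sVd}{R_2}\left(1+\frac{dR_1}{R_2}\right). \tag{8}$$

*Proof.* Put $\epsilon=\ell^{-3}$, and let $g$ be the smallest nonzero eigenvalue of $\lambda G$. By Lemma D.1,
$$\frac{cR_2}{Vd}\le g\le\frac{C\ell R_2}{Vd},\qquad\text{so}\qquad 2\epsilon g<\theta<g/2 .$$
By (6), at most $\epsilon d$ eigenvalues of $\Xi$ exceed $\epsilon g$ in absolute value. Let $\Pi$ project onto the orthogonal complement of their eigenvectors and of $\mathbf 1$. Then
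$$\|\Pi(M-\lambda G)\Pi\|\le\epsilon g,\qquad\|\Pi M\Pi\|\le Cg .$$

*Sampling error.* Let $a$ be the indicator vector of $S$. Then $\hat M$ averages independent copies of $X=aa^\top-\operatorname{diag}(a)$. We have $X^2=(|S|-2)aa^\top+\operatorname{diag}(a)$, and $X=0$ when $|S|\le1$. Consequently,
$$X^2\,\mathbf 1_{|S|\le s}\preceq s\big(X+2\operatorname{diag}(a)\,\mathbf 1_{|S|\ge2}\big).$$
The matrix $Y=\Pi X\Pi\,\mathbf 1_{|S|\le s}$ thus satisfies $\|Y\|\le s$ and
$$\|\mathbb E[Y^2\mid W]\|\le s\,\|\Pi(M+2\operatorname{diag}\pi)\Pi\|\le Cs(g+R_1/V).$$
Truncation changes the mean negligibly, and with probability $1-o(1)$ it affects none of the $N$ prompts. Matrix Bernstein and (8) now give $\|\Pi(\hat M-M)\Pi\|\le\epsilon g$ with probability $1-o(1)$.

*Perturbation.* Write $\hat M=\lambda G+E_1+E_2$, with $E_1=\Pi(\hat M-\lambda G)\Pi$. Then $\|E_1\|\le2\epsilon g$, and $E_2$ has rank $r\le2(\epsilon d+1)\le3\epsilon d$. By Weyl's inequalities, at most $d+r$ eigenvalues of $\hat M$ exceed $\theta$, and at least $d-r$ exceed $g/2$. Let $\hat U_0\subseteq\hat U$ be the span of the top $d-r$ eigenvectors.

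The vectors $\hat Mv$ with $v\in\hat U_0\cap\ker E_2$ form a subspace of $\hat U$ of dimension at least $d-2r$. Each satisfies
$$\|(I-P_U)\hat Mv\|\le\|E_1v\|\le4\epsilon\|\hat Mv\| .$$
Therefore $\operatorname{sim}(\hat U,U)\ge(d-2r)(1-16\epsilon^2)/(d+r)=1-O(\epsilon)$. ∎

### D.4 Proofs of Theorems 3.1 and 3.2

*Proof of Thm. 3.1.* For (R1), we have $s=2$ and $R_1=R_2$. By Lemma D.2 and Prop. D.3, it suffices to show $R_2\ge c/B$.

With probability at least $1/2$, the second-largest coordinate $t$ of $z$ is nonnegative. Given $t$, the largest coordinate is a Gaussian conditioned to exceed $t$. The Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. So the two leading coordinates are within $1/B$ with probability at least $c/B$. In that case $\max_ip_i\le e/(1+e)$, and two samples differ with probability at least $1/(1+e)$. ∎

*Proof of Thm. 3.2.* We verify regularity with $G=WW^\top$. Put $\Delta=G-I$. For a function $\psi$ of $n$ tokens, let $\nu_t(\psi)$ be its mean when $z\sim N(0,I+t\Delta)$ and the tokens $y_1,y_2,\dots$ are drawn independently from $p(z)$.

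Gaussian interpolation states that $\frac{d}{dt}\mathbb EF(z)=\frac12\sum_{a,b}\Delta_{ab}\,\mathbb E\,\partial_a\partial_bF(z)$. Differentiating the product of softmax probabilities gives $\nu_t'(\psi)=\nu_t(\psi\xi_n)$, where
$$\xi_n=B^2\Big(\sum_{k<l\le n}\Delta_{y_ky_l}-n\sum_{k\le n}\Delta_{y_ky_{n+1}}+\frac{n(n+1)}2\Delta_{y_{n+1}y_{n+2}}\Big),\qquad|\xi_n|\le2n^2B^2\delta .$$

Take $\psi=\mathbf 1\{\{y_1,y_2\}=\{i,j\}\}$ and write $\phi(t)=\nu_t(\psi)$, so that $\phi(0)=f$ and $\phi(1)=M_{ij}$. Applying the formula once and twice gives $|\phi'|\le CB^2\delta\,\phi$ and $|\phi''|\le CB^4\delta^2\phi$. Hence $\phi\le2f$ on $[0,1]$, and $\pi_i=\sum_jM_{ij}\le2R_1/V$.

By Gaussian integration by parts, $\phi'(0)$ is the left side of (4). Thus $A_{ij}:=f+\phi'(0)$ has the form $\lambda G_{ij}+u_i+u_j$. Taylor's theorem gives $|\Xi_{ij}|\le CB^4\delta^2f$ for $i\ne j$, and (7) gives $|\Xi_{ii}|\le C\lambda$. Therefore $\|\Xi\|_F^2\le C\lambda^2(V^2B^8\delta^4+V)$, which implies (6). Prop. D.3 now applies as before. ∎

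## E Theoretical Material for Section 3.2

**Lemma E.1.** *Every attack with $I(W;T)=o(Vd)$ fails.*

*Proof.* Fix $\epsilon>0$. If $\operatorname{sim}\ge\epsilon$, then $\hat d\le d/\epsilon$. If in addition $\sigma_{\min}(W)^2\ge V/4$, which has probability $1-o(1)$, then $\|P_{\hat U}W\|_F^2\ge\epsilon Vd/4$. For a fixed $\hat U$ of such dimension, this squared norm is chi-squared with at most $d^2/\epsilon$ degrees of freedom. It reaches $\epsilon Vd/4$ with probability at most
$$2^{d^2/(2\epsilon)}e^{-\epsilon Vd/16}\le e^{-\epsilon Vd/20}.$$
Fano's inequality completes the proof. ∎

For a token sequence $y$, let $P_z(y)=\prod_kp_{y_k}(z)$. Let $P_0(y)$ be its mean under $z\sim N(0,I_V)$.

**Lemma E.2.** *Let $1\le B\le V$. If $y$ has length $1\le t\le V^3$ and contains $s$ distinct tokens, then $\sup_zP_z(y)/P_0(y)\le e^{Cs\ell^2}$.*

*Proof.* Let $n_i$ be the token counts. The likelihood is at most $P^*=\prod_i(n_i/t)^{n_i}$. Put $z_0=2\sqrt\ell+\ell/B$. Consider the event that every unseen token has $z_i\le2\sqrt\ell$, while every seen token has
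$$0\le B(z_i-z_0)-\log n_i\le1/t .$$
On this event, the normalizer is at most $e^{Bz_0}(te^{1/t}+1)\le e^{Bz_0}te^{2/t}$. Hence $P_z(y)\ge e^{-2}P^*$.

The conditions on unseen tokens hold together with probability at least $1/2$. Each of the other $s$ conditions places $z_i$ in a subinterval of $[0,C\ell]$ of length at least $V^{-4}$. The event therefore has probability at least $e^{-Cs\ell^2}$. ∎

*Proof of Thm. 3.3.* Condition on the attacker's random seed. Since prompts are exchangeable, we may assume that it uses prompts $x\le V^3$. Draw $V^3$ answers for each in advance. Define
$$P_W(y)=\mathbb E_hP_{Wh}(y),\qquad L_y=P_W(y)/P_0(y)>0 .$$
By Lemma E.2, Lemma C.1 applies to $L_y$ with $J=Cs\ell^2$, where $s$ counts the distinct tokens of $y$.

*Step 1: decomposing the information.* Let $y_x$ be the sequence of answers the attacker receives for prompt $x$. Given $W$, the transcript has probability $\prod_xP_W(y_x)$. The product $\prod_xP_0(y_x)$ is also a distribution on transcripts, obtained by giving each prompt its own independent layer. Hence
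$$I(W;T)\le\sum_x\mathbb E\log L_{y_x}.$$

Let $s_0=\lfloor\sqrt d/\ell^7\rfloor$. Let $y_x'$ be the shortest prefix of $y_x$ with $s_0$ distinct tokens, or $y_x$ itself if there is none. Condition on $W$ and on the past, in which prompt $x$ has produced $y$. Its next answer is $i$ with probability $P_W(yi)/P_W(y)$. So $1/L_y$ is a martingale along the interaction. Optional stopping gives $\mathbb E[1/L_{y'_x}]=1$, and therefore
$$I(W;T)\le\sum_x\mathbb E\Big[\log L_{y_x}+\frac1{L_{y'_x}}-1\Big]. \tag{9}$$

*Step 2: controlling all prefixes at once.* Call $(W,y)$ *bad* if either of the following holds:

- (i) $s\le s_0$ and $|L_y-1|>s\ell^6/\sqrt d$;
- (ii) $\log L_y>\ell^5s^2/d+\ell^2$.

Given that a fixed-length prefix of the pre-drawn answers equals $y$, the layer $W$ has density $L_y$ with respect to its prior. By Cauchy–Schwarz and Lemma C.1(a,c), event (i) has negligible conditional probability. By Lemma C.1(a), event (ii) has conditional probability at most
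$$\mathbb EL_y^2\cdot e^{-\ell^5s^2/d-\ell^2}\le e^{-\ell^2}.$$
A union bound shows that, except with negligible probability, no prefix of any prompt is bad.

*Step 3: bounding the summands.* Suppose no prefix is bad.

If $s_x<s_0$, then $y_x'=y_x$ and $L=L_{y_x}\ge1/2$. The bracket in (9) is at most $(L-1)^2/L\le2\ell^{12}s_x^2/d$.

If $s_x\ge s_0$, then $L_{y_x'}\ge1/2$, and the bracket is at most
$$1+\min\{Cs_x\ell^2,\ \ell^5s_x^2/d+\ell^2\}.$$
In both cases, the bracket is at most $\ell^{18}s_x\min(s_x,d)/d$.

It remains to bound the contribution of the exceptional event. We always have $\log L_{y_x}\le CV\ell^2$ and
$$\frac1{L_{y_x'}}\le2+\sum_y\frac{\mathbf 1\{s\le s_0,\ L_y<1/2\}}{L_y},$$
where the sum runs over the pre-drawn prefixes for $x$. The expectation of each term equals the probability of its indicator when $y\sim P_0$ is independent of $W$. This is negligible by Lemma C.1(c). The exceptional event thus contributes $o(1)$ to (9). ∎

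## F Theoretical Material for Section 3.3

Put $\mu(\sigma)=\sigma+\chi(\sigma)$. The function $\chi$ is nondecreasing and $\chi(0)=0$.

**Lemma F.1.** *Fix $\sigma\in[0,1]$ and $\eta>0$, and let $z\sim N(0,I_V)$.*

*(a) Except with negligible probability, the first $\lfloor V^{\mu(\sigma)+\eta}\rfloor$ samples contain at most $V^{\sigma+2\eta}$ distinct tokens.*

*(b) If $\sigma<1$ and $m=V^{\mu(\sigma)}$, then $\mathrm{Poisson}(m)$ samples give $R_2\ge V^{2\sigma-o(1)}$.*

*Proof.* Write $\nu=\sqrt{2\ell}$, $b=\min(\beta,1)$, $\zeta=1-b^2+2\beta b$ and $Z=\sum_ie^{Bz_i}$.

For fixed $a\in(0,1)$, Chernoff's bound shows that $V^{1-a^2+o(1)}$ coordinates exceed $a\nu$, except with negligible probability. Taking $a$ slightly below $b$ gives $Z\ge V^{\zeta-\eta/3}$, except with negligible probability.

In the other direction, $Z^{b/\beta}\le\sum_ie^{b\nu z_i}$, which has mean $V^{1+b^2}$. Since $(1+b^2)\beta/b=\zeta$, Markov's inequality gives $Z\le V^{\zeta+\eta}$ with probability $1-o(1)$.

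(a) Let $a=\sqrt{1-\sigma}$. If $a>\beta$, then $\mu(\sigma)=\sigma$ and the claim is immediate. Otherwise $\mu(\sigma)=\zeta-2\beta a$. Since $0\le a\nu\le B$,
$$\mathbb E\min\{1,e^{B(z_i-a\nu)}\}\le\mathbb Ee^{a\nu(z_i-a\nu)}=V^{-a^2}.$$
By Chernoff's bound, these $V$ independent minima sum to at most $V^{\sigma+\eta/3}$, except with negligible probability. For $t=V^{\mu(\sigma)+\eta}$, the lower bound on $Z$ then gives
$$\sum_i\min(1,tp_i)\le V^{\sigma+5\eta/3}.$$
The number of distinct tokens is at most the number of $i$ with $tp_i\ge1$, plus the number of draws that land on other tokens. The displayed sum bounds the first count and the mean of the second, which is binomial given $z$. Another Chernoff bound proves (a).

(b) Let $a=\min(\sqrt{1-\sigma},\beta)$. In both cases, $\mu(\sigma)+2\beta a-\zeta=\sigma-1+a^2\le0$. Take $\eta<a$. With probability $1-o(1)$, we have $Z\le V^{\zeta+\eta}$, and at least $2V^{1-a^2}$ coordinates exceed $(a-\eta)\nu$. Each of these tokens satisfies
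$$q_i\ge\tfrac12\min(1,mp_i)\ge\tfrac12V^{\sigma-1+a^2-(2\beta+1)\eta}.$$
Summing $q_iq_j$ over their pairs gives $R_2\ge V^{2\sigma-O(\eta)}$. Since $\eta$ is arbitrarily small, (b) follows. ∎

*Proof of Thm. 3.4.* The function $a^2+(\beta-a)_+^2$ is convex, with minimum at $\beta/2$. Substituting $a=\sqrt{1-\sigma}$ therefore shows that
$$\alpha=1+2\gamma-\psi,\qquad\psi:=\max_{0\le\sigma\le\gamma}\big(\sigma-\chi(\sigma)\big),$$
and that the maximum is attained at $\sigma_*=1-a_*^2$. Let $\epsilon>0$ be a sufficiently small constant.

*Upper bound.* Use (R2) with $m=V^{\mu(\sigma_*)}$. This choice is admissible. If $a_*=1$, then $m=1$. Otherwise $a_*\ge\beta/2$, so $0\le\mu(\sigma_*)\le1-a_*^2+(\beta-a_*)_+^2\le1$.

Set $s=V^{\sigma_*+2\epsilon}$. By the Poisson tail bound and Lemma F.1(a), $\Pr(|S|>s)$ is negligible. By Markov's inequality, so is $\Pr(|S|>s\mid W)$, with probability $1-o(1)$. Also $R_1\le s+1$, and $R_2\ge V^{2\sigma_*-o(1)}$ by Lemma F.1(b).

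Lemma D.2 and Prop. D.3 give recovery with $N\le V^{1+2\gamma-2\sigma_*+O(\epsilon)}$ prompts. With probability $1-o(1)$, the number of queries is at most $2Nm\le V^{\alpha+O(\epsilon)}$. The attack aborts if it would exceed this budget.

*Lower bound.* Take a finite grid of $[0,1]$ that contains both endpoints and has spacing at most $\epsilon$. Except with negligible probability, Lemma F.1(a) holds at every grid point for all $V^3$ pre-drawn answer sequences.

Suppose prompt $x$ is queried $t_x\ge1$ times. Let $\sigma$ be the largest grid point with $V^{\mu(\sigma)}\le t_x$. Applying the lemma at the next grid point gives $s_x\le V^{\sigma+3\epsilon}$. If $\sigma=1$, this bound is trivial. Since $\chi$ is nondecreasing,
$$\frac{s_x\min(s_x,d)}{t_x}\le V^{\min(\sigma,\gamma)-\chi(\sigma)+7\epsilon}\le V^{\psi+7\epsilon}.$$
For $Q\le V^{\alpha-\eta}$ queries, Thm. 3.3 now gives
$$I(W;T)\le2+\frac{\ell^{18}}{d}\,Q\,V^{\psi+7\epsilon}=o(Vd),$$
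provided $7\epsilon<\eta$. By Lemma E.1, the attack fails. ∎

## G Theoretical Material for Section 4

*Proof of Thm. 4.1.* For the upper bound, apply Lemma D.2 and Prop. D.3 to (R3), with $s=R_1=K$ and $R_2=K(K-1)$.

For the lower bound, suppose the response $O$ takes at most $e^b$ values, where $1\le b=O(K\ell)$. Let $P_0$ be its marginal distribution. For each value $o$ of positive probability, apply Lemma C.1 to
$$\Phi(z)=\frac{\mathbf 1\{O(z)=o\}}{P_0(o)},\qquad J_o=\max\{1,-\log P_0(o)\},$$
and call the resulting function $L_o$. Jensen's inequality and part (a) give
$$I(W;O)=\sum_oP_0(o)\,\mathbb E[L_o\log L_o]\le\sum_oP_0(o)\log\mathbb EL_o^2\le C\,\mathbb E\min(J_O,J_O^2/d).$$
Since $\Pr(J_O>b+t)\le e^{-t}$, the right side is at most $C\min(b,b^2/d)$.

Repeating a prompt yields nothing new, and responses to distinct prompts are i.i.d. given $W$. After $Q$ queries,
$$I(W;T)\le CQ\ell^2\min(K,K^2/d).$$
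This is $o(Vd)$ when $Q=o(Q_K/\ell^2)$, so Lemma E.1 applies. ∎

*Proof of Prop. 4.2.* The transcript can be simulated from the tokens of $Q$ distinct prompts, which are i.i.d. given $W$. Their count vector is a sufficient statistic for $W$ and takes at most $(Q+1)^V$ values. Hence $I(W;T)\le V\log(Q+1)=o(Vd)$, and Lemma E.1 applies. ∎
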